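# How Much Labeling Error Can Dimensionality Reduction Remove? Sharp Limits for Truncated SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) propose truncating the singular value decomposition (SVD) of each sample before contrastive pre-training. Their analysis assumes that this lowers the labeling error, and they warn that it may also lower the connectivity of the augmentation graph. We determine how large these effects can be on an arbitrary set of $n$ samples under Gaussian noise augmentation. No $\Lambda$-Lipschitz preprocessing can reduce a constant Bayes labeling error below $n^{-\Lambda^2/2-o(1)}$, and rank-one truncation attains this exponent. For SVD, a finer limit is set by the ratio $\rho$ of the first discarded singular value to the last retained one. When $1/\log n\ll\rho\ll1$, the largest possible reduction is a factor $n^{(2+o(1))\rho}$. For every fixed $\rho$, the optimal exponent has order $\rho/(1-\rho)^2$, both for the labeling error and for the eigenvalues of the graph. Both effects first appear at $\rho\asymp1/\log n$.

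## 1. Introduction

Contrastive learning treats two augmented views of one sample as a positive pair. A view may carry a different label from the sample that produced it, and the probability $\alpha$ of this event is called the labeling error. HaoChen et al. (2021) bounded the linear probe error of a $k$-dimensional spectral contrastive encoder in terms of $\alpha$ and the Laplacian eigenvalue $\lambda_{k+1}$ of the augmentation graph.

Chen et al. (2025) seek to improve this guarantee by replacing each sample with its best rank-$q$ approximation. The upper bound in their Theorem 4.9 is

$$\mathcal B_{k,q}=\frac{4\alpha_q}{\lambda_{k+1,q}}+8\alpha_q ,\tag{1}$$

where the subscript $q$ refers to the truncated data. That $\alpha_q\le\alpha$ for suitable $q$ is their Assumption 4.5. They also argue from the trace of the adjacency matrix that $\lambda_{k+1,q}$ may fall below $\lambda_{k+1}$. Neither change is quantified.

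Under Gaussian noise, a linear projection cannot reduce the overlap between the views of different classes. Any such reduction by SVD must therefore come from its nonlinearity. We measure what this nonlinearity can achieve, with no generative model for the data and no dependence on the size of the matrices. Our contributions are as follows.

- *A sharp limit for every stable preprocessing.* If $\alpha=n^{-o(1)}$, a $\Lambda$-Lipschitz map leaves labeling error at least $n^{-\Lambda^2/2-o(1)}$. Truncated SVD attains this value, both for $\alpha_q$ and for the bound (1).
- *A sharp limit in terms of the singular value gap.* We prove an explicit lower bound on $\alpha_q/\alpha$ that depends only on $\rho$, $n$ and $\alpha$. Explicit matrices show that its leading constant is optimal.
- *A limit on the loss of connectivity.* We bound the decrease of every eigenvalue, with an exponent of optimal order for all $\rho$. When $\rho\log n\to0$, SVD asymptotically neither removes labeling error nor harms connectivity.

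## 2. Related Works

**Labeling error in contrastive learning.** Wang et al. (2022) studied overlapping views under label consistency. Wang et al. (2024) used the framework of HaoChen et al. (2021) to relate augmentation strength and generated data to $\alpha$ and $\lambda_{k+1}$. Chen et al. (2025) drew attention to overlap between classes and introduced the truncation studied here. We know of no earlier model-free lower bound on $\alpha_q$ or $\lambda_{k,q}$.

**Contractions followed by Gaussian noise.** The closest result is the entropic Kneser–Poulsen theorem of Aishwarya & Li (2024). It implies that a 1-Lipschitz map cannot increase the information that a noisy view carries about the *sample*. Our examples show that the information about a binary *label* can rise from almost zero to almost one bit. Theorem 4.1 determines how small the resulting error can be. Appendix D credits the tools used in the proofs.

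## 3. Preliminaries

The original samples are matrices $X_1,\dots,X_n\in\mathbb R^{m\times m'}$ with labels $y_i\in[K]$. For two classes we write $y_i=\pm1$. Norms and inner products are Frobenius. A view is $x=X_I+Z$, where $I$ is uniform on $[n]$ and $Z$ has independent standard Gaussian entries. Other noise levels reduce to this one by scaling. With $\varphi$ the standard Gaussian density, put

$$h_i(x)=\tfrac1n\varphi(x-X_i),\qquad h=\sum_i h_i,\qquad H_c=\sum_{i:\,y_i=c}h_i .$$

**Definition 3.1 (Labeling Error).** The Bayes labeling error is

$$\alpha=\min_{\hat y}\Pr[\hat y(x)\ne y_I]=\int\big(h-\max_cH_c\big).$$

We assume $\alpha>0$. This is the part of the labeling error forced by overlap between classes, and every ground-truth labeling of the views has at least this error.

The normalized adjacency operator of the augmentation graph has kernel $n\sum_ih_i(x)h_i(x')/\sqrt{h(x)h(x')}$. Its nonzero eigenvalues are those of the stochastic, positive semidefinite matrix $P_{ij}=n\int h_ih_j/h$.

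**Definition 3.2 (Connectivity).** Let $0=\lambda_1\le\dots\le\lambda_n\le1$ be the eigenvalues of $\mathrm{Id}-P$, and put $\lambda_k=1$ for $k>n$. The first $n$ are the min–max values, over $g\in\mathbb R^n$ with $\sum_i g_i^2=n$, of

$$V(g)=\int\sum_ih_i(g_i-\hat g)^2=\sum_{i<j}(g_i-g_j)^2\int\frac{h_ih_j}{h},\qquad \hat g=\frac{\sum_ih_ig_i}{h}.\tag{2}$$

A preprocessing map $T$ replaces $X_i$ by $A_i=T(X_i)$ before the noise is added, and keeps the label $y_i$. We write $\alpha_T,\lambda_{k,T}$ for the resulting quantities, and $\alpha_q,\lambda_{k,q}$ when $T$ is the rank-$q$ truncated SVD. Every classifier of truncated views misses $y_I$ with probability at least $\alpha_q$, and $\mathcal B_{k,q}\ge12\alpha_q$.

If $T$ is linear with norm at most one, then $TX_I+Z$ can be simulated from $x$ as $Tx+(\mathrm{Id}-TT^*)^{1/2}Z'$, with independent noise $Z'$. Hence $\alpha_T\ge\alpha$ and $\lambda_{k,T}\ge\lambda_k$. This covers principal component analysis of the whole data set.

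Throughout, $\bar\Phi$ is the standard Gaussian upper tail and

$$U=\sqrt{\log n}+\sqrt{2\log(1/\alpha)} .$$

Asymptotic statements concern sequences of data sets with $n\to\infty$. All examples have two classes of equal size.

## 4. Main Results

### 4.1. Theoretical Limit of Dimensionality Reduction

**Theorem 4.1 (Limit of Lipschitz Preprocessing).** *Let $\Lambda>0$.*

1. *If $\|A_i-A_j\|\le\Lambda\|X_i-X_j\|$ for all $i,j$, then*
$$\alpha_T\ge\alpha\,\bar\Phi(\Lambda U).$$
*This holds even if the labeling rule also sees an independent view of the original sample. It remains true if $n$ is replaced in $U$ by $N\alpha^{-3/2}$, where $N=\sum_k(1-\lambda_k)$. In particular, for fixed $\Lambda$ and $\alpha=n^{-o(1)}$, we have $\alpha_T\ge n^{-\Lambda^2/2-o(1)}$.*

2. *For every fixed $\Lambda$, there are data sets on which truncated SVD with $q=1$ is $\Lambda$-Lipschitz and*
$$\alpha\to\tfrac12,\qquad\alpha_q=n^{-\Lambda^2/2+o(1)},\qquad\lambda_{3,q}\to1 .$$

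Thus reducing a constant labeling error to $\varepsilon$ requires $n\ge\varepsilon^{-2/\Lambda^2+o(1)}$ samples. The version with the trace $N$ stays informative when the number of samples is arbitrarily large.

Chen et al. (2025) suggest choosing the rank separately for each sample. One stable way to do so is soft-thresholding, which replaces every singular value $s$ by $(s-\nu)_+$.

**Corollary 4.2 (Sample-Dependent Rank).** *For soft-thresholding at any level $\nu$, we have $\alpha_T\ge\alpha\bar\Phi(U/\sqrt3)$. This is $n^{-1/6-o(1)}$ when $\alpha=n^{-o(1)}$. There are data sets with $\alpha\to1/2$ and $\alpha_T\le n^{-1/8+o(1)}$.*

### 4.2. The Singular Value Gap as the Deciding Quantity

Write $s_1\ge s_2\ge\cdots$ for singular values.

**Assumption 4.3 (Gap Ratio).** For some $\rho\in(0,1)$, every sample satisfies $s_{q+1}(X_i)\le\rho\,s_q(X_i)$.

The samples may have unrelated scales and singular vectors, and the discarded part may hold most of their norm. Under this assumption, truncation is $1/(1-\rho)$-Lipschitz on the data (Lemma B.3). Theorem 4.1 then still allows a gain of $\sqrt n$ as $\rho\to0$. The true limit is much smaller.

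**Theorem 4.4 (Limit of Truncated SVD).** *Let Assumption 4.3 hold with $\rho<1/9$. For two classes,*

$$\alpha_q\ge\alpha\,e^{-\Gamma^2-2\Gamma},\qquad\Gamma=\frac{\sqrt{2\rho}\,(U+\sqrt2)}{1-3\sqrt\rho}.$$

*For any number of classes, the same bound holds with $\alpha/4$ in place of $\alpha$, including in $U$.*

**Theorem 4.5 (Extremal Data Sets).** *There are data sets of diagonal matrices that satisfy Assumption 4.3 and have the following properties.*

1. *For any sequence $\rho\to0$ with $\rho\log n\to\infty$:*
$$\alpha=n^{-o(1)},\qquad\alpha_q\le\alpha\,n^{-(2-o(1))\rho},\qquad\lambda_{3,q}\to1 .$$
2. *For any sequence $\rho\in(0,1)$: $\alpha\to1/2$, $\lambda_2\to1$, and*
$$\alpha_q\le n^{-(1-o(1))\frac{\rho}{(1-\rho)(1+\rho)^2}},\qquad\lambda_{2,q}\le4\alpha_q,\qquad\lambda_{3,q}\to1 .$$
3. *For any fixed $\rho$: $\alpha\to1/2$, $\lambda_2\to1$, and*
$$\alpha_q\le n^{1-\frac1{2(1-\rho)^2}+o(1)},\qquad\lambda_{n,q}\le4\alpha_q .$$

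For fixed $\rho$, let $b(\rho)$ be the supremum of $\limsup\log(1/\alpha_q)/\log n$ over sequences that satisfy Assumption 4.3 and have $\alpha=n^{-o(1)}$.

**Corollary 4.6 (Optimal Exponents).** *If $\rho\to0$ and $\rho\log n\to\infty$, the smallest ratio $\alpha_q/\alpha$ attainable with $\alpha=n^{-o(1)}$ is $n^{-(2+o(1))\rho}$. For every fixed $\rho\in(0,1)$,*

$$\frac29\cdot\frac{\rho}{(1-\rho)^2}\le b(\rho)\le\frac{25}2\cdot\frac{\rho}{(1-\rho)^2},\qquad \frac1{2(1-\rho)^2}-1\le b(\rho)\le\frac1{2(1-\rho)^2}.$$

### 4.3. Further Understanding of Graph Connectivity

**Theorem 4.7 (Limit on the Loss of Connectivity).** *Under Assumption 4.3, for every $k$,*

$$\lambda_{k,q}\ge\lambda_k\Big(\frac{\lambda_k}{2n^2}\Big)^{18\rho/(1-\rho)^2}.$$

*For every fixed $\rho$, the constant $18$ cannot be replaced by any constant below $2/9$.*

**Corollary 4.8 (Threshold).** *Consider two classes under Assumption 4.3. If $\rho\log n\to0$, then $\alpha_q\ge(1-o(1))\alpha$ whenever $\alpha\ge n^{-O(1)}$, and $\lambda_{k,q}\ge(1-o(1))\lambda_k$ whenever $\lambda_k\ge n^{-O(1)}$. If $\rho\log n\to\infty$, there are data sets with $(\alpha,\lambda_2)\to(1/2,1)$ and $(\alpha_q,\lambda_{2,q})\to(0,0)$.*

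We now return to the two quantities in (1).

**(1) $\alpha_q$:** In Theorem 4.1(2) and Theorem 4.5(1), we have $\mathcal B_{2,q}=(12+o(1))\alpha_q$. Since $\mathcal B_{k,q}\ge12\alpha_q$ always holds, the exponents $\Lambda^2/2$ and $2\rho$ are also optimal for the bound (1), over all embedding dimensions.

**(2) $\lambda_{k+1,q}$:** Removing labeling error may or may not cost useful connectivity. In Theorem 4.5(2), only the eigenvalue of the label falls, and (1) changes from vacuous to vanishing once $\rho\log n\to\infty$. In Theorem 4.5(3), all the eigenvalues fall together with $\alpha_q$, and $\mathcal B_{k,q}\ge1$ for every $k<n$.

## 5. Conclusions

Under Gaussian augmentation, stable preprocessing can reduce a constant overlap between classes only polynomially in the number of samples. For truncated SVD, the exponent is governed by the singular value gap at the cut, and the same quantity governs the loss of connectivity. A very clean gap rules out both effects.

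## A. Notations

| Notation | Description |
|---|---|
| $X_i,\ A_i,\ B_i$ | original sample, reduced sample, and $X_i-A_i$ |
| $z_i$ | general centers, for which $h_i=\varphi(\cdot-z_i)/n$ |
| $\mathrm{KL},\ \mathrm{MI}$ | relative entropy and mutual information, in nats |
| $\mathbf 1,\ \mathbf 1_S$ | all-ones vector and indicator vector of $S$ |

We use the following standard facts. If $\|z-z'\|=D$, then

$$\int\min\{\varphi(\cdot-z),\varphi(\cdot-z')\}=2\bar\Phi(D/2),\qquad\int\sqrt{\varphi(\cdot-z)\varphi(\cdot-z')}=e^{-D^2/8}.\tag{3}$$

On $[0,\infty)$, the function $\bar\Phi$ is convex, $\bar\Phi(t)e^{t^2/2}$ is decreasing, and $\frac14e^{-t^2}\le\bar\Phi(t)\le e^{-t^2/2}$.

## B. Lemmas

**Lemma B.1 (Integrated de Bruijn Identity; Verdú, 2010).** *Let $\mu,\mu'$ be laws on $\mathbb R^d$ with finite second moments and $\mathrm{KL}(\mu\|\mu')<\infty$. Let $\mu_u,\mu'_u$ be the densities of their convolutions with $\mathcal N(0,u\,\mathrm{Id})$. Then*

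$$2\,\mathrm{KL}(\mu\|\mu')=\int_0^\infty\mathbb E_{\mu_u}\|\nabla\log\mu_u-\nabla\log\mu'_u\|^2\,du .$$

The next lemma bounds the distance between two samples that both explain one view. It allows arbitrary dependence between them.

**Lemma B.2.** *Let $z_1,\dots,z_n\in\mathbb R^d$, and let $(I,J,x)$ be a random element of $[n]^2\times\mathbb R^d$. Suppose that $(I,x)$ and $(J,x)$ each have density at most $e^Fh_i(x)$ at $(i,x)$. Then*

$$\big(\mathbb E\|z_I-z_J\|^2\big)^{1/2}\le\sqrt{2\,\mathrm{MI}(I,J;x)}+2\sqrt{2F}\le2\big(\sqrt{\log n}+\sqrt{2F}\big).$$

*Proof.* Let $x_u=x+\sqrt u\,Z$ with $Z$ independent of $(I,J,x)$. We work in the Hilbert space of random vector families $W=(W_u)_{u>0}$ with norm $|W|^2=\int_0^\infty\mathbb E\|W_u\|^2du$.

Let $\zeta_u$ be the gradient of the log-density of $x_u$, evaluated at $x_u$. Define $\zeta^I_u,\zeta^J_u,\zeta^{IJ}_u$ in the same way from the conditional densities given $I$, given $J$, and given $(I,J)$. Lemma B.1, averaged over $(I,J)$, gives

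$$|\zeta^{IJ}-\zeta|^2=2\,\mathrm{MI}(I,J;x).$$

The maps $(\Pi W)_u=\mathbb E[W_u\mid I,x_u]$ and $(\Pi'W)_u=\mathbb E[W_u\mid J,x_u]$ are orthogonal projections. The score of a mixture is the posterior mean of the scores of its components. Hence

$$\Pi(\zeta^{IJ}-\zeta)=\zeta^I-\zeta,\qquad\Pi'(\zeta^{IJ}-\zeta)=\zeta^J-\zeta .$$

The operator $\Pi-\Pi'$ is half the difference of the isometries $2\Pi-\mathrm{Id}$ and $2\Pi'-\mathrm{Id}$, so it has norm at most one. Therefore

$$|\zeta^I-\zeta^J|\le\sqrt{2\,\mathrm{MI}(I,J;x)}.$$

Put $\gamma^I_u=(z_I-x_u)/(1+u)$, the score of $\mathcal N(z_I,(1+u)\mathrm{Id})$, and define $\gamma^J$ likewise. The density bound and the chain rule give $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid I)\,\|\,\mathcal N(z_I,\mathrm{Id})\big)\le F$. By Lemma B.1, $|\zeta^I-\gamma^I|\le\sqrt{2F}$, and the same holds for $J$.

Finally, $|\gamma^I-\gamma^J|^2=\mathbb E\|z_I-z_J\|^2$, because $\int_0^\infty(1+u)^{-2}du=1$. The triangle inequality proves the first bound. The second follows from $\mathrm{MI}(I,J;x)\le2\log n$. ∎

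**Lemma B.3.** *Under Assumption 4.3, for all $i,j$,*

$$|\langle A_i-A_j,B_i-B_j\rangle|\le\rho\|A_i-A_j\|^2,\qquad(1-\rho)\|A_i-A_j\|\le\|X_i-X_j\|.$$

*Proof.* For $t=\pm1/\rho$, the singular values of $tB_i$ are at most $s_q(X_i)$. By the Eckart–Young theorem, $A_i$ is therefore a nearest matrix of rank at most $q$ to $A_i+tB_i$. Thus $\|tB_i\|^2\le\|A_i-A_j+tB_i\|^2$. Using both signs gives

$$2|\langle B_i,A_i-A_j\rangle|\le\rho\|A_i-A_j\|^2 .$$

Exchange $i$ and $j$ and add to obtain the first claim. It implies $\langle X_i-X_j,A_i-A_j\rangle\ge(1-\rho)\|A_i-A_j\|^2$, and Cauchy–Schwarz gives the second. ∎

We connect the original data to the truncated data through the centers

$$z_i^\theta=(\sqrt{1-\theta}\,X_i,\ \sqrt\theta\,A_i),\qquad0\le\theta\le1 .$$

Write $D_{ij}=\|z_i^\theta-z_j^\theta\|$ and $\kappa_\theta=(1-\theta)(1-\rho)^2+\theta$. Lemma B.3 and the inequality between the logarithmic and geometric means give

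$$\|A_i-A_j\|^2\le\frac{D_{ij}^2}{\kappa_\theta},\qquad\int_0^1\frac{d\theta}{\kappa_\theta}\le\frac1{1-\rho}.\tag{4}$$

**Lemma B.4.** *Let Assumption 4.3 hold. Let $\Psi(h_1,\dots,h_n)$ be smooth and homogeneous of degree one on $(0,\infty)^n$, with $\Psi$, $h_i\partial_i\Psi$ and $h_ih_j\partial_{ij}\Psi$ all $O(\sum_lh_l)$. Suppose that*

$$h_ih_j\partial_{ij}\Psi=-\omega\,c_ic_j$$

*for functions $\omega\ge0$ and $c_i$ with $\sum_ic_i=0$. Let $M(\theta)=\int\Psi(h_1(x),\dots,h_n(x))\,dx$ for the centers $z_i^\theta$. Then $M$ is continuous on $[0,1]$, and on $(0,1)$,*

$$-M'(\theta)\le\frac{\rho}{2\kappa_\theta}\int\omega\sum_{i,j}|c_i||c_j|D_{ij}^2 .$$

*Moreover, $M(0)$ and $M(1)$ equal the same integral for the centers $X_i$ and $A_i$, respectively.*

*Proof.* At either endpoint, the unused Gaussian coordinates integrate out by homogeneity.

Let $G$ be the Gram matrix of the $z_i^\theta$, so that $\dot G_{ij}=\langle A_i,A_j\rangle-\langle X_i,X_j\rangle$. By homogeneity, $M=\mathbb E\Psi(v)$, where $v_i=\frac1n\exp(\langle z_i^\theta,Z\rangle-G_{ii}/2)$. The growth conditions justify continuity, differentiation and Gaussian integration by parts.

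Differentiating the Gaussian terms contributes $\frac12\sum_{i,j}\dot G_{ij}\mathbb E[v_iv_j\partial_{ij}\Psi+\mathbf 1\{i=j\}v_i\partial_i\Psi]$. Differentiating $G_{ii}$ contributes $-\frac12\sum_i\dot G_{ii}\mathbb E[v_i\partial_i\Psi]$. The first derivatives cancel, and homogeneity gives

$$-M'=\frac12\int\omega\Big(\big\|\textstyle\sum_ic_iA_i\big\|^2-\big\|\sum_ic_iX_i\big\|^2\Big).$$

The bracket is at most $-2\langle\sum_ic_iA_i,\sum_ic_iB_i\rangle$. Since $\sum_ic_i=0$, this equals $\sum_{i,j}c_ic_j\langle A_i-A_j,B_i-B_j\rangle$. Now apply Lemma B.3 and (4). ∎

For the examples, put $\ell=\sqrt{2\log(n/2)}$ and $\tau=\ell-\sqrt\ell$, so that $\tau^2\sim2\log n$. A balanced two-class data set has *type* $(t,a)$ if its centers are

$$z_i=z_0+te_i+y_i\,a\,e_0$$

for orthonormal $e_0,e_1,\dots,e_n$ and $t,a\ge0$.

**Lemma B.5.** *For every type, $(y_i)$ is an eigenvector of $\mathrm{Id}-P$ with eigenvalue in $[2\alpha,4\alpha]$. Uniformly over $t\le\tau$ and $a\ge0$,*

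$$(1-o(1))\bar\Phi(a)\le\alpha\le\bar\Phi(a),\qquad\lambda_3\to1 .$$

*If also $a\to0$, then $\alpha\to1/2$ and $\lambda_2\to1$.*

*Proof.* By symmetry, $P_{ij}$ equals some $p_0$ on the diagonal, some $p_1$ elsewhere within a class, and a third constant across classes. The eigenspaces of $\mathrm{Id}-P$ are therefore spanned by $\mathbf 1$, by $y$, and by the vectors that sum to zero on each class. The last $n-2$ eigenvalues equal $1-p_0+p_1$. The eigenvalue of $y$ is $V(y)=4\int H_+H_-/h\in[2\alpha,4\alpha]$.

Let $t\le\tau$ and $W_i=\frac2ne^{tZ_i-t^2/2}$, with $Z_i$ independent standard Gaussians. Then

$$W_i\le e^{-(\ell-t)^2/2}\le e^{-\ell/2}\ \text{ on }\{Z_i\le\ell\},\qquad\mathbb E[W_i;Z_i>\ell]\le\tfrac2n\bar\Phi(\sqrt\ell).\tag{5}$$

Let $W$ be the sum of the $W_i$ over one class. It is the likelihood ratio of that class against pure noise in the coordinates $e_1,\dots,e_n$. If each term is set to zero when $Z_i>\ell$, the sum has variance at most $e^{-\ell/2}$. Hence

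$$\mathbb E|W-1|\le2\bar\Phi(\sqrt\ell)+e^{-\ell/4}=o(1).$$

So the two classes are within total variation $o(1)$ in these coordinates.

Given the class, the coordinate along $e_0$ is independent of the others and has law $\mathcal N(\pm a,1)$. The inequality $\min(uu',vv')\ge\min(u,v)\min(u',v')$ and (3) give $\alpha\ge(1-o(1))\bar\Phi(a)$. Labeling by the sign of this coordinate gives $\alpha\le\bar\Phi(a)$.

Finally, (5) gives

$$p_0=\int\frac{\sum_ih_i^2}h\le\int\max_ih_i=\tfrac12\mathbb E\max_iW_i\le e^{-\ell/2}+\bar\Phi(\sqrt\ell)=o(1).$$

The statements about $\lambda_2$ and $\lambda_3$ follow. ∎

## C. Proofs of Main Results

### Proof of Theorem 4.1

**Lower bound.** Let

$$\beta=\int\sum_{y_i\ne y_j}\frac{h_ih_j}h=\int\Big(h-\frac{\sum_cH_c^2}h\Big)\ge\alpha .$$

Draw $(I,J,x)$ with density $\mathbf 1\{y_i\ne y_j\}h_ih_j/(\beta h)$. The densities of $(I,x)$ and $(J,x)$ are at most $h_i/\beta$. Lemma B.2 gives $\mathbb E\|X_I-X_J\|\le2U$.

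Consider any rule that sees an original view and an independent reduced view. Let $\varepsilon_i(x)$ be its error probability given the index $i$ and the original view $x$. For $y_i\ne y_j$, equation (3) gives $\varepsilon_i(x)+\varepsilon_j(x)\ge2\bar\Phi(\|A_i-A_j\|/2)$. The total error is therefore

$$\sum_i\int h_i\varepsilon_i\ge\frac\beta2\,\mathbb E[\varepsilon_I(x)+\varepsilon_J(x)]\ge\beta\,\mathbb E\,\bar\Phi\big(\Lambda\|X_I-X_J\|/2\big)\ge\alpha\bar\Phi(\Lambda U).$$

The last step is Jensen's inequality.

For the trace version, note that $N=\operatorname{tr}P=n\sum_i\int h_i^2/h$, so $\mathbb E[nh_I(x)/h(x)]\le N/\beta$. Mutual information is at most the relative entropy to any product law. Comparing with the density $h(x)/n^2$ gives

$$\mathrm{MI}(I,J;x)\le\mathbb E\log\frac{n^2h_Ih_J}{\beta h^2}\le\log\frac1\beta+2\log\frac N\beta\le2\log(N\alpha^{-3/2}).$$

Use this in the first bound of Lemma B.2.

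**Example.** Choose orthonormal vectors $e_1,\dots,e_n$ whose entries are all smaller than $\Lambda$ in absolute value. Normalized rows of a large Hadamard matrix will do. For large $n$, put

$$X_i=\begin{cases}\operatorname{diag}(\Lambda\tau,\ \Lambda\tau-\frac1n,\ \tau e_i),&y_i=+1,\\ \operatorname{diag}(\Lambda\tau-\frac1n,\ \Lambda\tau,\ \tau e_i),&y_i=-1.\end{cases}$$

Rank-one truncation keeps only the entry $\Lambda\tau$. For $i\ne j$, we have $\|A_i-A_j\|\le\sqrt2\Lambda\tau\le\Lambda\|X_i-X_j\|$. The original data have type $(\tau,1/(\sqrt2n))$, and the truncated data have type $(0,\Lambda\tau/\sqrt2)$. Lemma B.5 gives all the claims. ∎

### Proof of Theorem 4.4

First take two classes. Let $r=1/\Gamma$ and

$$\Psi=(H_+^{-r}+H_-^{-r})^{-1/r},\qquad\text{so that}\quad2^{-\Gamma}\min(H_+,H_-)\le\Psi\le\min(H_+,H_-).$$

With $M$ as in Lemma B.4 and $F=\log(1/M)$, this gives

$$F(0)\le\log(1/\alpha)+\Gamma\log2,\qquad\alpha_q\ge e^{-F(1)}.$$

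Put $w=H_+^{-r}/(H_+^{-r}+H_-^{-r})$. Direct differentiation gives

$$h_ih_j\partial_{ij}\Psi=-(1+r)w(1-w)\Psi\,c_ic_j,\qquad c_i=y_ih_i/H_{y_i}.$$

Here $\sum_ic_i=0$, $\sum_i|c_i|=2$ and $w(1-w)\le1/4$.

Draw $(I,J,x)$ with density $\Psi|c_i||c_j|/(4M)$. Since $\Psi\le H_{y_i}$, the densities of $(I,x)$ and $(J,x)$ are at most $h_i/M$. Lemmas B.4 and B.2 yield

$$F'\le\frac{\rho(1+r)}{2\kappa_\theta}\,\mathbb ED_{IJ}^2\le\frac{2\rho(1+r)}{\kappa_\theta}\big(\sqrt{\log n}+\sqrt{2F}\big)^2.\tag{6}$$

Suppose that $F$ reaches $F^*=\log(1/\alpha)+\Gamma^2+2\Gamma$, for the first time at $\theta_0$. On $[0,\theta_0]$ we have $\sqrt{\log n}+\sqrt{2F}\le U+\sqrt2+\sqrt2\,\Gamma$. By the definition of $\Gamma$,

$$\sqrt{\frac{2\rho}{1-\rho}}\,\big(U+\sqrt2+\sqrt2\,\Gamma\big)=\frac{1-\sqrt\rho}{\sqrt{1-\rho}}\,\Gamma\le\Gamma .$$

Integrating (6) and using (4), we obtain

$$F(\theta_0)\le\log(1/\alpha)+\Gamma\log2+(1+r)\Gamma^2<F^*.$$

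This is a contradiction. Hence $F(1)<F^*$, which is the claim.

For $K$ classes, assign each class to one of two groups by a fair coin. The expected two-group labeling error is at least

$$\mathbb E\int\frac{H_+H_-}h=\frac14\int\sum_{c\ne c'}\frac{H_cH_{c'}}h\ge\frac\alpha4 .$$

Fix a grouping with error at least $\alpha/4$. Merging classes cannot increase $\alpha_q$, and the two-class bound is increasing in $\alpha$. ∎

### Proof of Theorem 4.5

Let $\eta\in(0,1)$ be a fraction with prime denominator $Q$. Such fractions are dense. Take a vector space $\Omega$ over $\mathbb F_Q$ that has $n$ pairwise linearly independent linear forms; $|\Omega|\le Q^2n$ suffices. Let $S_j\subset\Omega$ be the set on which the $j$-th form lies in $\{1,\dots,\eta Q\}$. These sets have density $\eta$ and are pairwise independent. So the vectors $f_j=\mathbf 1_{S_j}-\eta\mathbf 1$ are orthogonal to each other and to $\mathbf 1$, with $\|f_j\|^2=\eta(1-\eta)|\Omega|$. Let $q=\eta|\Omega|$.

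**A two-block family.** Put $\sigma=\tau/((1+\rho)\|f_1\|)$. For $y_i=+1$, define

$$X_i=\sigma\operatorname{diag}\big((1+\rho)\mathbf 1_{S_i}-\rho\mathbf 1,\ \rho\mathbf 1\big).$$

For $y_i=-1$, exchange the two blocks. Exactly $q$ diagonal entries equal $\sigma$, and the others equal $\pm\rho\sigma$. Assumption 4.3 holds, and $A_i=\sigma\operatorname{diag}(\mathbf 1_{S_i},0)$, with the same exchange.

For $y_i=+1$,

$$A_i=\sigma\operatorname{diag}(f_i+\eta\mathbf 1,\,0),\qquad X_i-\rho\sigma\,\mathrm{Id}=\sigma\operatorname{diag}\big((1+\rho)f_i+(\eta+\rho\eta-2\rho)\mathbf 1,\,0\big).$$

Take $e_0=\operatorname{diag}(\mathbf 1,-\mathbf 1)/\sqrt{2|\Omega|}$. The truncated data then have type $(\tau/(1+\rho),a)$. If $\eta\ge2\rho/(1+\rho)$, the original data have type $(\tau,a_0)$. Here

$$a^2=\frac{\tau^2\eta}{2(1-\eta)(1+\rho)^2},\qquad a_0=a\Big(1+\rho-\frac{2\rho}\eta\Big).\tag{7}$$

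Lemma B.5 gives $\alpha_q\le\bar\Phi(a)$, $\lambda_{2,q}\le4\alpha_q$ and $\lambda_{3,q}\to1$.

**Part 1.** Choose $\eta\in[\sqrt\rho,2\sqrt\rho]$. By (7),

$$a^2\sim\eta\log n=o(\log n),\qquad\frac{a^2-a_0^2}2\sim2\rho\log n .$$

Thus $\alpha\ge(1-o(1))\bar\Phi(a_0)=n^{-o(1)}$. Also,

$$\alpha_q\le\bar\Phi(a)\le\bar\Phi(a_0)\,e^{-(a^2-a_0^2)/2}\le\alpha\,n^{-(2-o(1))\rho}.$$

**Part 2.** Decreasing $\rho$ only strengthens Assumption 4.3. After an arbitrarily small decrease, which changes the claimed exponent by a factor $1-o(1)$, we may take $\eta=2\rho/(1+\rho)$. Then $a_0=0$, so $\alpha\to1/2$ and $\lambda_2\to1$. Moreover, $\alpha_q\le e^{-a^2/2}$, where

$$\frac{a^2}2=\frac{\tau^2}2\cdot\frac{\rho}{(1-\rho)(1+\rho)^2}.$$

**Part 3.** Use one block, with $\eta=1/2$ and $\sigma=\tau/((1-\rho)\|f_1\|)$. Put

$$X_i=\sigma\operatorname{diag}\big(\rho\mathbf 1+(1-\rho)\mathbf 1_{S_i}\big),\qquad\text{so that}\quad A_i=\sigma\operatorname{diag}(\mathbf 1_{S_i}).$$

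The original data have type $(\tau,0)$, and the truncated data have type $(\tau/(1-\rho),0)$. Nearest-center decoding and a union bound give

$$\alpha_q\le n\,\bar\Phi\Big(\frac{\tau}{\sqrt2(1-\rho)}\Big)=n^{1-\frac1{2(1-\rho)^2}+o(1)}.$$

The $A_i$ form a regular simplex, so $\lambda_{2,q}=\dots=\lambda_{n,q}$. By Lemma B.5, this common value is at most $4\alpha_q$. ∎

### Proof of Corollary 4.2

Soft-thresholding is the proximal map of $\nu$ times the nuclear norm (Cai et al., 2010). Monotonicity of the subdifferential gives $\langle A_i-A_j,B_i-B_j\rangle\ge0$. Hence $R_i=A_i-B_i$ satisfies $\|R_i-R_j\|\le\|X_i-X_j\|$.

For independent standard Gaussians $Z,Z'$, the matrix

$$\tfrac12(X_i+Z)+\tfrac{\sqrt3}2\big(R_i/\sqrt3+Z'\big)$$

has law $\mathcal N(A_i,\mathrm{Id})$. Apply the two-view form of Theorem 4.1 to the centers $R_i/\sqrt3$, with $\Lambda=1/\sqrt3$.

For the example, take the sets $S_i$ above with $\eta=1/2$. Let $\sigma=\tau/\sqrt{|\Omega|}$ and $\nu>\sigma$. Put $X_i=\nu\,\mathrm{Id}+\sigma\operatorname{diag}(2f_i,0)$, exchanging the blocks when $y_i=-1$. Then $A_i=\sigma\operatorname{diag}(\mathbf 1_{S_i},0)$, with the same exchange. The types before and after thresholding are $(\tau,0)$ and $(\tau/2,\tau/\sqrt8)$. Lemma B.5 gives $\alpha\to1/2$ and $\alpha_T\le e^{-\tau^2/16}$. ∎

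### Proof of Corollary 4.6

In the first regime, $\Gamma^2=(2+o(1))\rho\log n\to\infty$. So Theorems 4.4 and 4.5(1) match.

For fixed $\rho$, Theorem 4.1 and Lemma B.3 give $b(\rho)\le1/(2(1-\rho)^2)$. Theorem 4.5(3) gives the lower bound that is smaller by one.

For $\rho\ge1/25$, this upper bound is at most $\frac{25}2\rho/(1-\rho)^2$. For $\rho\le1/25$, Theorem 4.4 gives $b(\rho)\le2\rho/(1-3\sqrt\rho)^2\le\frac{25}2\rho$.

The remaining lower bound follows from Theorem 4.5(2) and (3), because

$$\max\Big\{\frac{\rho}{(1-\rho)(1+\rho)^2},\ \frac1{2(1-\rho)^2}-1\Big\}\ge\frac29\cdot\frac{\rho}{(1-\rho)^2}.\tag{8}$$

To check (8), use the first term for $\rho\le1/2$ and the second for $\rho\ge1/2$. ∎

### Proof of Theorem 4.7

Fix a nonconstant $g$ with $\sum_ig_i^2=n$. Then $(g_i-g_j)^2\le2n$, and hence $(g_i-\hat g)^2\le2n$. Take $\Psi=\sum_ih_i(g_i-\hat g)^2$. Then $0<M\le1$, and $M(0),M(1)$ are the values of (2) before and after truncation. By the min–max principle, it suffices to show

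$$M(1)\ge M(0)\Big(\frac{M(0)}{2n^2}\Big)^{18\rho/(1-\rho)^2},\tag{9}$$

since the right side increases with $M(0)$. For $i\ne j$, the bound $h\ge2\sqrt{h_ih_j}$ and (3) give

$$\int\frac{h_ih_j}h\le\frac1{2n}e^{-D_{ij}^2/8}.\tag{10}$$

**Case $\rho\le1/9$.** We have $\partial_i\Psi=(g_i-\hat g)^2$ and $\partial_{ij}\Psi=-2(g_i-\hat g)(g_j-\hat g)/h$. Apply Lemma B.4 with $\omega=2/h$ and $c_i=h_i(g_i-\hat g)$. By the arithmetic–geometric mean inequality,

$$-M'\le\frac\rho{\kappa_\theta}\sum_{i,j}D_{ij}^2\int\frac{h_ih_j}h(g_i-\hat g)^2 .$$

Write $D_{ij}^2\le R+(D_{ij}^2-R)_+$, with $R=8\log(n^2/M)$. The first part contributes $RM$ to the sum. By (10), the second contributes at most

$$n^2\sup_{t\ge0}te^{-(R+t)/8}=8M/e .$$

Since $1/e<\log2$, the function $u=\log(2n^2/M)$ satisfies $u'\le8\rho u/\kappa_\theta$. By (4) and $8\rho/(1-\rho)\le1$,

$$u(1)\le e^{8\rho/(1-\rho)}u(0)\le\Big(1+\frac{16\rho}{1-\rho}\Big)u(0).$$

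This implies (9).

**Case $\rho\ge1/9$.** Let $\Lambda=1/(1-\rho)$. By (2) and (10), some pair $i<j$ satisfies $\delta e^{-D^2/8}\ge2M(0)/n^2$, where $\delta=(g_i-g_j)^2/(2n)\le1$ and $D=\|X_i-X_j\|$. Pointwise, $\Psi\ge\frac12(g_i-g_j)^2\min(h_i,h_j)$. Lemma B.3 and (3) now give

$$M(1)\ge2\delta\,\bar\Phi(\Lambda D/2)\ge\tfrac12\big(\delta e^{-D^2/8}\big)^{2\Lambda^2}\ge\Big(\frac{M(0)}{2n^2}\Big)^{2\Lambda^2}.$$

Since $2\le18\rho$ and $M(0)\le1$, this implies (9).

**Optimality of the order.** By (8) and Theorem 4.5, there are data sets with $\lambda_2\to1$ and $\lambda_{2,q}\le n^{-\frac29\rho/(1-\rho)^2+o(1)}$. So the exponent has optimal order even among eigenvalues close to one.

To obtain the stated constant, take $n=2$, $q=1$, $X_1=\sigma\operatorname{diag}(1,\rho)$ and $X_2=\sigma\operatorname{diag}(\rho,1)$, with different labels. Truncation multiplies their distance $D$ by $1/(1-\rho)$. For two samples, $\lambda_2=4\int h_1h_2/h$ lies between $2\bar\Phi(D/2)$ and $4\bar\Phi(D/2)$. As $\sigma\to\infty$, therefore,

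$$\frac{\log\lambda_{2,q}}{\log\lambda_2}\to\frac1{(1-\rho)^2}=1+\frac{(2-\rho)\rho}{(1-\rho)^2}.$$

Any valid constant is thus at least $2-\rho>2/9$. ∎

### Proof of Corollary 4.8

If $\rho\log n\to0$, then $\Gamma\to0$ in Theorem 4.4, and the factor in Theorem 4.7 tends to one. If $\rho\log n\to\infty$, use Theorem 4.5(2). ∎

## D. Discussions with Related Works

The doubled-space path $z^\theta$ is the classical interpolation of Gram matrices. It was used for Kneser–Poulsen problems by Bezdek & Connelly (2002) and Aishwarya & Li (2024), and the derivative in Lemma B.4 is the Slepian–Kahane computation. For entropy under a contraction, that derivative has a fixed sign. For labeling error it does not, so its size must be controlled.

Lemma B.2 supplies this control. Representing relative entropy as a squared Hilbert norm is the idea behind Lehec's (2013) proof of Talagrand's inequality, and Bai et al. (2020) give other transport inequalities that involve mutual information. Our additional step is to project one joint score onto each of the two indices. The I-MMSE formula of Guo et al. (2005), applied directly, bounds the squared distance in the proof of Theorem 4.1 only by $4\log n/\beta$. For two classes, that loses at least a factor of two in the exponent, and an unbounded factor as $\alpha\to0$.

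Lemma B.3 is Federer's (1959) argument for nearest-point projections, applied to matrices of bounded rank. The total variation estimate in Lemma B.5 is a standard soft-covering computation for orthogonal signals (see Han & Verdú, 1993).

## E. Limitations

- The augmentation is additive Gaussian noise, while the experiments of Chen et al. (2025) use crops and color distortions. If a transformation drawn uniformly from a finite collection precedes the noise, Theorem 4.1 still applies to the list of noiseless views, with $\Lambda$ measured between those views. Theorems 4.4 and 4.7 are not claimed in that setting.
- The results concern labeling error caused by overlap between classes. They do not limit the removal of error due to a ground truth that differs from the Bayes rule, and they do not bound the test error on unaugmented samples.
- We determine $b(\rho)$ at fixed $\rho$ only up to a constant factor and up to an additive constant of one. The constant $2$ is proved optimal when $\rho\to0$ with $n$. The exact exponent for soft-thresholding, between $1/8$ and $1/6$, and the best constant in Theorem 4.7 remain open.
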